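# A cube-root bound on Newton steps for convex quadratic programming in a Hilbert space when a few constraints may be violated

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a strongly convex quadratic programming problem in a Hilbert space with $m$ linear inequality constraints and a well-centered starting point. We give a deterministic barrier method which finds a point whose cost is at most the optimal value plus $\varepsilon$ and which violates at most a prescribed fraction $\alpha$ of the constraints. It takes $O(m^{1/3}\alpha^{-2/3}L\ln^3m)$ Newton steps, where $L$ is the logarithm of the ratio of the initial gap to $\varepsilon$. No condition number enters the bound. The square-root bound for exactly feasible solutions is not improved. A linear-quadratic control problem with state constraints serves as an example.

## 1 Introduction

Faybusovich and Moore [1] extended the long-step logarithmic barrier method (see [2]) to quadratic programming in a Hilbert space. Their Theorem 3.3 starts near the central trajectory at a parameter $\beta_0$. With $L=\ln(4m/(\varepsilon\beta_0))$, it gives $O(mL)$ Newton steps for long updates and $O(\sqrt m\,L)$ steps for the best update.

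For linear programs, Lee and Sidford [3] replaced $m$ by the rank of the constraints, up to logarithms. Jiang, Kyng and Zöcklein [4] need only logarithmically many matrix inversions, but each is followed by $\tilde O(m^2)$ further operations on the explicit inverse. Cube-root counts of linear systems are known when the dependence on $1/\varepsilon$ is polynomial ([5], [6], [7]), and for special data such as M-matrices [8].

Here we obtain the cube root for arbitrary data, with logarithmic dependence on $1/\varepsilon$. The price is that the output may violate up to $k$ constraints. The algorithm chooses them, and we do not bound the size of these violations. The cost of the output is still compared with the optimum of the original problem. Relaxations of this kind are familiar in geometric and chance-constrained optimization ([9], [10]).

From the starting point used in [1], we need
$$
O\left(L\,\min\left\{\frac{m}{(k+1)^{2/3}},\ \Big(\frac{m^2L}{k+1}\Big)^{1/3}\right\}\ln^4m\right)
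$$
Newton steps. This is smaller than $\sqrt m\,L$ by a power of $m$ if $k\ge m^{3/4+c}$ or $k\ge Lm^{1/2+c}$ for a fixed $c>0$. For a fixed fraction $k/m$, a randomized variant replaces $m^{1/3}$ by the cube root of the rank. We know of no earlier bound below the square root for this relaxed task at high accuracy. For $k=0$ our estimate is weaker than that of [1].

The exponent $1/3$ comes from the acceleration of minimization over small balls, due to Carmon et al. [7] and based on [11]. We prove the variant that we need, arranged in serious and null steps as in bundle methods. We also use the Moreau envelope, a potential of Karmarkar's type [12], and a barrier term of logarithmic degree as in [13]. The new point is the use of the null steps. If the scaled dual barrier cannot be improved within a Euclidean ball, their average is a primal point with few violated constraints. We show that such points suffice to keep the duality gap decreasing geometrically.

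## 2 Duality, scaling and a smoothed barrier

Let $(H,\langle\cdot,\cdot\rangle)$ be a Hilbert space and $X$ a closed subspace. Let $Q$ be a bounded symmetric operator with $Q\succeq cI$ for some $c>0$. For $m\ge2$, consider the problem
$$
f(x)=\langle a_0,x\rangle+\tfrac12\langle Qx,x\rangle\to\min,\qquad
s_i(x):=b_i-\langle a_i,x\rangle\ge0\ \ (1\le i\le m),\qquad x\in X. \tag{1}
$$
We assume that a strictly feasible point exists. Let $x^*$ be the solution and $f^*=f(x^*)$. Put
$$
V(x)=\#\{i:s_i(x)\le0\},\qquad g(\lambda)=\min_{x\in X}\Big(f(x)-\sum_i\lambda_is_i(x)\Big).
$$
Then $g(\lambda)\le f^*$ for $\lambda\ge0$.

By a *Newton step* we mean the solution of one problem
$$
f(x)+\sum_i\Big(\tfrac12D_is_i(x)^2+c_is_i(x)\Big)\to\min,\qquad x\in X, \tag{2}
$$
with given $D_i\ge0$ and $c_i\in\mathbb R$. This is one linear system on $X$ with the operator $Q+\sum_iD_i\,a_i\otimes a_i$ and one right-hand side. The Newton systems of [1] have the same form, with $D_i=1/(\beta s_i^2)$.

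Let $p_\beta(x)$ be the Newton direction of $\beta f-\sum_i\ln s_i$ at a strictly feasible $x$. The proximity measure of [1] is
$$
\delta_\beta(x)^2=\beta\langle Qp_\beta,p_\beta\rangle+\sum_i\langle a_i,p_\beta\rangle^2/s_i(x)^2 .
$$

**Lemma 2.1** *Suppose that $\delta_{\beta_0}(x^0)\le\frac12$, and put $\Gamma=2m/\beta_0$. One Newton step gives $\lambda^0>0$ such that*
$$
f(x^0)-g(\lambda^0)\le\Gamma,\qquad \lambda_i^0s_i(x^0)\ge\frac{\Gamma}{\nu m}\quad(1\le i\le m), \tag{3}
$$
*with $\nu=4$.*

*Proof:* Write $p=p_{\beta_0}(x^0)$ and $s_i=s_i(x^0)$. Set $\lambda_i^0=(1+\langle a_i,p\rangle/s_i)/(\beta_0s_i)$, so that $\frac12\le\beta_0\lambda_i^0s_i\le\frac32$. The Newton equation says that $a_0+Q(x^0+p)+\sum_i\lambda_i^0a_i\in X^\perp$. Thus $x^0+p$ attains $g(\lambda^0)$, and
$$
f(x^0)-g(\lambda^0)=\sum_i\lambda_i^0s_i+\tfrac12\langle Qp,p\rangle\le\frac{3m/2+1/8}{\beta_0}\le\Gamma.\qquad\blacksquare
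$$

In $\mathbb R^m$ we write $u\cdot v$ for the scalar product, $|u|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Products $\lambda u$ and inequalities between vectors are coordinatewise.

For the rest of this section fix $\lambda>0$, $\mu>0$ and $Z\ge\max(m,10^4)$, and assume that
$$
f^*-g(\lambda)\le Z\mu. \tag{4}
$$
Put $\sigma_i(x)=\lambda_is_i(x)/\mu$, $N=Z^{11}$, $G^*=-f^*/\mu$, and
$$
G(u)=-\frac{g(\lambda u)}{\mu}=\max_{x\in X}\Big(-\frac{f(x)}\mu+u\cdot\sigma(x)\Big),
$$
$$
\hat G(u)=\max_{x\in X}\Big(-\frac{f(x)}\mu+u\cdot\sigma(x)-\frac{|\sigma(x)|^2}{2N}\Big). \tag{5}
$$
The maximizer $x_u$ in (5) is found by one Newton step. The function $\hat G\le G$ is a convex quadratic, with $\nabla\hat G(u)=\sigma(x_u)$ and $0\preceq\nabla^2\hat G\preceq NI$. This bound on the Hessian keeps condition numbers out of our estimates. The next lemma shows that the smoothing can be undone.

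**Lemma 2.2** *Let $w\ge\mathbf 1/800$ and $\hat G(w)\le G^*+Z^3$. Then $|\nabla\hat G(w)|\le2Z^7$, and $w'=w-\nabla\hat G(w)/N$ satisfies*
$$
G(w')\le\hat G(w),\qquad |w_i'/w_i-1|\le Z^{-3}\quad(1\le i\le m).
$$

*Proof:* Put $\sigma^*=\sigma(x^*)\ge0$. For all $u$ we have $G(u)\ge G^*+u\cdot\sigma^*$. Taking $u=\mathbf 1$ and using (4) gives $|\sigma^*|\le\mathbf 1\cdot\sigma^*\le Z$.

Let $\sigma=\sigma(x_w)$. The optimality condition for (5) shows that $x_w$ also attains $G(w')$. Hence
$$
G^*-\frac{Z|\sigma|}{N}\le G(w')=\hat G(w)-\frac{|\sigma|^2}{2N}\le G^*+Z^3-\frac{|\sigma|^2}{2N}.
$$
It follows that $|\sigma|\le2Z^7$ and $|w_i'/w_i-1|\le1600Z^{-4}\le Z^{-3}$. $\blacksquare$

We add to the dual logarithmic barrier a steep term which keeps $u$ away from zero. Let
$$
t_0=\frac1{200},\qquad p=\lceil4\log_2Z\rceil,\qquad r=\frac{t_0}{100(p+2)},
$$
$$
\psi(t)=(t_0/t)^p,\qquad B(t)=-\ln t+\psi(t),
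$$
$$
F_0(u)=\hat G(u)-\sum_i\ln u_i,\qquad F(u)=\hat G(u)+\sum_iB(u_i).
$$
We have $p+2\le Z$ and $r\ge1/(2Z^2)$. Also $\psi(t)\le Z^{-4}$ for $t\ge2t_0$, so
$$
F(\mathbf 1)\le G(\mathbf 1)+Z^{-3}. \tag{6}
$$
Denote by $\ell_v(w)=F(v)+\nabla F(v)\cdot(w-v)$ the tangent to $F$ at $v$.

**Proposition 2.1** *Let $y\ge(t_0/2)\mathbf 1$, $|y-\mathbf 1|\le Z^3$ and $\zeta\ge Z^{-3}$. In $O(\ln^2Z)$ Newton steps one can find $v$ such that $|v-y|\le5r$ and*
$$
\ell_v(y)-r|\nabla F(v)|\ge F(v)-\zeta. \tag{7}
$$

*Proof:* Let $W=\operatorname{diag}(B''(y_i))$. If $|t-y_i|\le5r$, then $|t/y_i-1|\le1/(10(p+2))$, so $B''(t)/W_{ii}\in[\frac12,\frac32]$. Continue $B$ outside this interval as a $C^2$ function whose second derivative is constant on each side. Let $\tilde B(u)$ be the sum of the $m$ functions so obtained, and let $\tilde F=\hat G+\tilde B$. For $\rho>0$, let $u_\rho$ minimize $\tilde F(u)+\frac\rho2|u-y|^2$.

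We first approximate $u_\rho$. Put $S=W+\rho I$ and
$$
T(u)=\arg\min_v\Big(\hat G(v)+c\cdot v+\tfrac12Sv\cdot v\Big),\qquad c=\nabla\tilde B(u)-Wu-\rho y .
$$
One evaluation of $T$ is one Newton step. Indeed, let $x\in X$ minimize
$$
f/\mu+|\sigma|^2/(2N)+\tfrac12S^{-1}(\sigma+c)\cdot(\sigma+c),
$$
and put $v=-S^{-1}(\sigma(x)+c)$. Then $x=x_v$, and therefore $v=T(u)$.

The point $u_\rho$ is fixed by $T$. Moreover,
$$
T(u)-T(u')=-(\nabla^2\hat G+S)^{-1}(W'-W)(u-u'),
$$
where $W'$ is diagonal and $|W'_{ii}-W_{ii}|\le W_{ii}/2$. So $T$ contracts by the factor $\frac12$ in the norm defined by $S$.

Since $y_i\ge t_0/2$ and $2^p\le2Z^4$, we have $\|W\|\le Z^{O(1)}$. The gradient of $\tilde F$ is Lipschitz with constant $N+2\|W\|$. Consequently, for $\rho\ge Z^{-3}$, $O(\ln Z)$ iterations of $T$ starting from $y$ give a point $v=y+\xi$ with
$$
|v-u_\rho|\le\tfrac1{20}|u_\rho-y|,\qquad |\nabla\tilde F(v)+\rho\xi|\le\tfrac1{10}\rho|\xi|. \tag{8}
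$$

Next we choose $\rho$. Let $\rho_j=2^j\zeta/(3r^2)$, and let $J\ge0$ be the least index with $\rho_J\ge|\nabla F(y)|/r$. Lemma 2.2 with $w=\mathbf 1$ gives $|\nabla F(y)|\le Z^{O(1)}$, so $J=O(\ln Z)$. Compute $v$ for $\rho=\rho_J,\rho_{J-1},\dots$ in turn, and stop as soon as $|\xi|\ge2r$ or $\rho=\rho_0$.

We have $|u_{\rho_J}-y|\le|\nabla F(y)|/\rho_J\le r$. For $a=|u_\rho-y|$ and $a'=|u_{2\rho}-y|$, monotonicity of $\nabla\tilde F$ gives $a^2+2a'^2\le3aa'$, whence $a\le2a'$. With (8), these facts show that $|\xi|<5r$ when we stop. Thus $\tilde F=F$ near $v$, and (8) gives
$$
\ell_v(y)-r|\nabla F(v)|\ge F(v)+\rho|\xi|\,(0.9|\xi|-1.1r).
$$
If $|\xi|\ge2r$, the last term is nonnegative. Otherwise $\rho=\rho_0$, and it is at least $-2.2\rho_0r^2\ge-\zeta$. $\blacksquare$

## 3 A Large-Step Algorithm with Momentum

We first describe one outer iteration. Besides $\lambda,\mu,Z$, it has two parameters: a gain $\Theta\in[\frac1{20},Z]$ and a radius $R\in[1,Z]$. Put
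$$
\tau=(r/R)^{2/3},\qquad h=r/\tau,\qquad\eta=\Theta/100,\qquad\zeta=\tau\eta/2 .
$$
Then $\zeta\ge Z^{-3}$ and $h\ge5r$. Start from $u=z=\mathbf 1$ and repeat the following.

1. If $F_0(u)\le G(\mathbf 1)-\Theta$, stop.
2. Apply Proposition 2.1 at $y=(1-\tau)u+\tau z$ to obtain $v$. Put $\gamma=\nabla F(v)$.
3. If $F(v)\le F(u)-\zeta$, replace $u$ by $v$ (a *serious step*).
4. Otherwise record $v$ and $x_v$ with the weight $h/|\gamma|$, and replace $z$ by $\max(z-h\gamma/|\gamma|,\,t_0\mathbf 1)$ (a *null step*). Stop after $\lceil1/\tau\rceil$ null steps. If $\gamma=0$, stop at once and keep only the present record, with weight one.

We write $\mathbb E$ for the weighted average over the records.

**Lemma 3.1** *Under (4), the outer iteration is well defined and takes $O(R^{2/3}\ln^{8/3}Z)$ Newton steps. All coordinates of the points $u$ and $v$ lie in $[t_0/4,Z^3]$.*

*Proof:* Always $F(u)\le F(\mathbf 1)$. If we do not stop in step 1, then by (6)
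$$
\sum_i\psi(u_i)=F(u)-F_0(u)<2\Theta<2^p=\psi(t_0/2).
$$
So $u$ and $y$ are at least $(t_0/2)\mathbf 1$, and $v\ge(t_0/4)\mathbf 1$.

In the same situation $F(\mathbf 1)-F(u)<2\Theta$. Hence there are at most $2\Theta/\zeta+1=400/\tau+1$ serious steps, and at most $403/\tau$ steps in all.

Each step increases $\max(|u-\mathbf 1|,|z-\mathbf 1|)$ by at most $h$. By induction, all points $u,z,y,v$ stay within distance $403h/\tau=403R^{4/3}r^{-1/3}\le Z^3-1$ of $\mathbf 1$. So Proposition 2.1 always applies. Finally, $1/\tau=O((R\ln Z)^{2/3})$. $\blacksquare$

Attach to each null step the level $\Lambda=\max(F(u),F(v))-\eta$, and put $\bar\Lambda=\mathbb E\Lambda$ and $\bar\ell=\mathbb E\ell_v$.

**Lemma 3.2** *Assume (4). If the outer iteration stops in step 4, then*
$$
\bar\ell(w)\ge\bar\Lambda\qquad\text{whenever } w\ge t_0\mathbf 1,\ |w-\mathbf 1|\le R. \tag{9}
$$

*Proof:* At a null step put $M=\max(F(u),F(v))$. Then $F(v)\ge M-\zeta$ and $\ell_v(u)\le F(u)\le M$. By (7),
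$$
\tau\ell_v(z)=\ell_v(y)-(1-\tau)\ell_v(u)\ge\tau M-2\zeta+r|\gamma|.
$$
That is, $\ell_v(z)\ge\Lambda+h|\gamma|$. If $\gamma=0$, this proves (9).

Otherwise the new point $z^+$ is a projection onto a convex set containing $w$. Therefore
$$
|z^+-w|^2\le|z-w|^2-\frac{2h}{|\gamma|}\big(\ell_v(z)-\ell_v(w)\big)+h^2
\le|z-w|^2+\frac{2h}{|\gamma|}\big(\ell_v(w)-\Lambda\big)-h^2 .
$$
Sum over the null steps and use $\lceil1/\tau\rceil h^2\ge r^2/\tau^3=R^2\ge|\mathbf 1-w|^2$. $\blacksquare$

We now translate the two ways of stopping into statements about problem (1). Let $\chi(t)=t-1-\ln t$.

**Proposition 3.1** *Under (4), an outer iteration yields one of the following.*

*(a) A vector $\lambda'$ with $0<\lambda'\le2Z^3\lambda$ and*
$$
\frac{g(\lambda')-g(\lambda)}\mu+\sum_i\ln\frac{\lambda_i'}{\lambda_i}\ge\frac\Theta2. \tag{10}
$$

*(b) A point $\bar x\in X$ and vectors $\lambda'>0$, $\omega>0$, $e\ge0$ such that*
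$$
\sigma(\bar x)\ge\omega-e,\qquad |e|\le\frac{2\Theta}R,\qquad\sum_i\chi(\omega_i)\le2\Theta,\qquad\lambda'\omega\ge0.9\,\lambda, \tag{11}
$$
$$
f(\bar x)-g(\lambda)\le\mu\big(2m+4\Theta+2\Theta\sqrt m/R\big), \tag{12}
$$
$$
f(\bar x)-g(\lambda')\le\mu\big(m+\Theta/20+2\Theta\sqrt m/R\big), \tag{13}
$$
$$
g(\lambda)-g(\lambda')\le\mu\big(\Theta/50+3m\ln Z\big). \tag{14}
$$

*Proof:* Suppose we stop in step 1. Then $\hat G(u)\le G(\mathbf 1)+3m\ln Z\le G^*+Z^3$. Lemma 2.2 gives $u'$ with
$$
G(u')-\sum_i\ln u_i'\le F_0(u)+2mZ^{-3}\le G(\mathbf 1)-\Theta/2.
$$
Thus $\lambda'=\lambda u'$ satisfies (a).

Suppose we stop in step 4. Put
$$
\bar x=\mathbb Ex_v,\quad\bar v=\mathbb Ev,\quad\omega_i=\mathbb E(1/v_i),\quad e=\max(-\mathbb E\gamma,0),\quad\Psi=\mathbb E\sum_i\psi(v_i).
$$
At each null step $F(u)\ge F_0(u)>G(\mathbf 1)-\Theta$. Hence
$$
\bar\Lambda\ge G(\mathbf 1)-\Theta-\eta,\qquad\bar\Lambda\ge\mathbb EF(v)-\eta. \tag{15}
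$$
Together with (6) and (9), this gives
$$
\bar\Lambda\le\bar\ell(\mathbf 1)\le F(\mathbf 1)\le\bar\Lambda+2\Theta. \tag{16}
$$

*The slacks.* We have $\sigma_i(x_v)=\gamma_i-B'(v_i)\ge\gamma_i+1/v_i$. Since $\sigma$ is affine, $\sigma(\bar x)\ge\omega-e$. If $e\ne0$, take $w=\mathbf 1+Re/|e|$ in (9). By (16) this gives $R|e|\le2\Theta$.

Convexity of $\hat G$ gives
$$
F(\mathbf 1)-\ell_v(\mathbf 1)\ge\sum_i\chi(1/v_i)+\sum_i\Big(\psi(1)-\psi(v_i)+p\,\psi(v_i)\frac{1-v_i}{v_i}\Big).
$$
Every summand is nonnegative, and by (16) the average of the left side is at most $2\Theta$. Jensen's inequality yields $\sum_i\chi(\omega_i)\le2\Theta$.

If $v_i\le2t_0$, the corresponding summand of the second sum is at least $98p\,\psi(v_i)$. If $v_i>2t_0$, then $\psi(v_i)\le Z^{-4}$. Hence
$$
p\Psi\le\Theta/49+Z^{-2}\le\Theta/48. \tag{17}
$$

*The multipliers.* By convexity, Lemma 3.1, (15), (16) and (6),
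$$
\hat G(\bar v)\le\mathbb EF(v)+3m\ln Z\le G(\mathbf 1)+\Theta/50+3m\ln Z\le G^*+Z^3 .
$$
Apply Lemma 2.2 to $\bar v$ and put $\lambda'=\lambda\bar v'$. Then
$$
-g(\lambda')/\mu\le\hat G(\bar v), \tag{18}
$$
which proves (14). Also $\bar v_i\omega_i\ge1$ by Jensen's inequality. This completes (11).

*The cost.* From (5) and the formula for $B$,
$$
\ell_v(0)=-\frac{f(x_v)}\mu-\frac{|\sigma(x_v)|^2}{2N}+m-\sum_i\ln v_i+(p+1)\sum_i\psi(v_i).
$$
Take $w=(1-\kappa)\mathbf 1$ in (9), with $\kappa=\min(1-t_0,R/\sqrt m)$. Since $\bar\ell$ is affine, (16) gives
$$
\bar\ell(0)\ge\bar\Lambda-2\Theta\,\frac{1-\kappa}\kappa\ge\bar\Lambda-\frac\Theta{99}-\frac{2\Theta\sqrt m}R .
$$
By convexity of $f$,
$$
\frac{f(\bar x)}\mu\le-\bar\Lambda+m-\mathbb E\sum_i\ln v_i+(p+1)\Psi+\frac\Theta{99}+\frac{2\Theta\sqrt m}R. \tag{19}
$$

Since $\ln t\le1+\chi(t)$, we have $-\mathbb E\sum_i\ln v_i\le\sum_i\ln\omega_i\le m+2\Theta$. Substituting this, (17) and the first inequality of (15) into (19) gives (12).

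The second inequality of (15) gives
$$
-\bar\Lambda\le\eta-\hat G(\bar v)+\mathbb E\sum_i\ln v_i-\Psi.
$$
Substituting this, (17) and (18) into (19) gives (13), because $\frac1{100}+\frac1{48}+\frac1{99}<\frac1{20}$. $\blacksquare$

We combine outer iterations in two ways. Both algorithms keep a current point $x\in X$. They return the point of least cost among all their current points with $V(x)\le k$. It is therefore enough to analyze them until the first time that such a point has $f(x)\le f^*+\varepsilon$.

Condition (4) will hold up to that time, though it may fail later. We accordingly halt an algorithm if it exhausts the stated number of Newton steps or meets an undefined operation. The value $f^*$ need not be known.

Below, $k$ is an integer with $0\le k<m$, $0<\varepsilon\le\Gamma$, and $L=\ln(2\Gamma/\varepsilon)$.

**Theorem 3.1** *Let a strictly feasible $x^0$ and $\lambda^0>0$ satisfy (3) with some $\Gamma>0$ and $\nu\ge1$. A point $x\in X$ with $f(x)\le f^*+\varepsilon$ and $V(x)\le k$ can be found deterministically in*
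$$
O\left(\frac{m\,(L+\ln\nu)}{(k+1)^{2/3}}\,\ln^3m\right)
$$
*Newton steps.*

*Proof:* Set $\Theta=(k+1)/20$, $R=\sqrt{k+1}$ and $Z=\max(6m,10^4)$. Start from $(x,\lambda)=(x^0,\lambda^0)$. While $\Delta=f(x)-g(\lambda)$ exceeds $\varepsilon$, perform an outer iteration with $\mu=\Delta/(6m)$. In case (a) replace $\lambda$ by $\lambda'$. In case (b) replace $x$ by $\bar x$.

As long as $f(x)>f^*+\varepsilon$, we have $\Delta>\varepsilon$ and (4) holds.

In case (b), $s_i(\bar x)\le0$ forces $\omega_i\le\frac12$ or $e_i\ge\frac12$. Since $\chi(t)>\frac16$ for $t\le\frac12$, (11) gives
$$
V(\bar x)\le12\Theta+16\Theta^2/R^2<k+1.
$$
By (12), $f(\bar x)-g(\lambda)\le3m\mu=\Delta/2$.

Consider the potential
$$
\Phi=6m\ln\Delta-\sum_i\ln\big(\lambda_is_i(x^0)\big).
$$
Every outer iteration after which $f(x)>f^*+\varepsilon$ still holds decreases $\Phi$ by at least $\Theta/2$. In case (b) this is because $\Delta$ is halved. In case (a) it follows from (10) and $\ln(1-t)\le-t$.

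Initially $\Phi\le6m\ln\Gamma-m\ln(\Gamma/(\nu m))$. While $f(x)>f^*+\varepsilon$, we have $f(x^0)-f(x)\le\Gamma$, so
$$
\sum_i\lambda_is_i(x^0)\le f(x^0)-g(\lambda)\le\Gamma+\Delta .
$$
By the arithmetic-geometric mean inequality and monotonicity in $\Delta$,
$$
\Phi\ge6m\ln\Delta-m\ln\frac{\Gamma+\Delta}m\ge6m\ln\varepsilon-m\ln\frac{2\Gamma}m .
$$
Hence at most $12m(L+\ln\nu)/\Theta+1$ outer iterations are needed. By Lemma 3.1, each takes $O((k+1)^{1/3}\ln^3m)$ Newton steps. $\blacksquare$

The second algorithm uses a larger radius and halves a bound on the gap in every outer iteration. Small violations are removed by averaging with the preceding point.

**Theorem 3.2** *Let a strictly feasible $x^0$ and $\lambda^0>0$ satisfy (3) with $\nu=4$. A point $x\in X$ with $f(x)\le f^*+\varepsilon$ and $V(x)\le k$ can be found deterministically in*
$$
O\left(L\Big(\frac{m^2L}{k+1}\Big)^{1/3}\ln^4m\right)
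$$
*Newton steps.*

*Proof:* For $L>m$ this follows from Theorem 3.1, so let $L\le m$. Set
$$
Z=Cm^2,\quad K=10\ln Z,\quad n=\Big\lceil\log_2\frac{K\Gamma}{4\varepsilon}\Big\rceil,\quad\Theta=3Km,\quad R=7\Theta\sqrt{\frac n{k+1}} .
$$
Here $C\ge10^4$ is an absolute constant, large enough that $\Theta,R\le Z$. Such a constant exists because $n=O(L+\ln K)$.

We maintain $x,\lambda,\mu$ and a set $E$ of indices such that
$$
f(x)-g(\lambda)\le Km\mu,\qquad\lambda_is_i(x)\ge\mu\quad(i\notin E). \tag{20}
$$
By (3), this holds for $x^0$, $\lambda^0$, $\mu=\Gamma/(4m)$ and $E=\emptyset$.

Suppose that (20) holds and $f(x)>f^*+\varepsilon$. Then $f^*-g(\lambda)\le Km\mu$, which implies (4). Perform an outer iteration. Case (a) cannot occur, since it would give
$$
g(\lambda')\ge g(\lambda)+\mu(1.5Km-4m\ln Z)>f^*.
$$
So case (b) occurs. Put
$$
x'=\tfrac34\bar x+\tfrac14x,\qquad\mu'=\mu/2,\qquad E'=E\cup\{i:e_i>\tfrac13\}.
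$$

For $i\notin E'$, (11) and (20) give
$$
\sigma_i(x')\ge\tfrac34\big(\omega_i-\tfrac13\big)+\tfrac14=\tfrac34\omega_i.
$$
Hence $\lambda_i's_i(x')\ge0.9\cdot\frac34\mu\ge\mu'$.

Next, $2\Theta\sqrt m/R\le m$. So (13), (14) and (20) give
$$
\frac{f(x')-g(\lambda')}{m\mu}\le\frac34(2+0.15K)+\frac14(K+0.06K+0.3K)=1.5+0.4525K\le\frac K2 ,
$$
where we used $K\ge90$. Thus (20) holds for $x',\lambda',\mu',E'$.

By (11), each outer iteration adds at most $9|e|^2\le36\Theta^2/R^2<(k+1)/n$ indices to $E$. So $V(x)\le\#E\le k$ during $n$ outer iterations. After them, $f(x)-f^*\le Km\mu\le\varepsilon$.

By Lemma 3.1 the total number of Newton steps is
$$
O\big(nR^{2/3}\ln^{8/3}Z\big)=O\Big(n^{4/3}\big(m^2/(k+1)\big)^{1/3}\ln^{10/3}Z\Big).
$$
Since $n=O(L\ln K)$, the result follows. $\blacksquare$

We can now state the main result under the assumptions of [1].

**Theorem 3.3** *Suppose that a strictly feasible $x^0$ with $\delta_{\beta_0}(x^0)\le\frac12$ is given. Let $0<\varepsilon\le2m/\beta_0$ and $L=\ln(4m/(\varepsilon\beta_0))$. For every integer $0\le k<m$, a deterministic algorithm finds $x\in X$ which satisfies $f(x)\le f^*+\varepsilon$ and all but at most $k$ of the inequalities in (1), in*
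$$
O\left(L\,\min\left\{\frac{m\ln^3m}{(k+1)^{2/3}},\ \Big(\frac{m^2L}{k+1}\Big)^{1/3}\ln^4m\right\}\right)
$$
*Newton steps. In particular, if a fraction $\alpha\in(0,1)$ of the constraints may be violated, then $O(m^{1/3}\alpha^{-2/3}L\ln^3m)$ steps suffice.*

*Proof:* Combine Lemma 2.1 with Theorems 3.1 and 3.2. For the last assertion take $k=\lfloor\alpha m\rfloor$. $\blacksquare$

Let $d$ be the dimension of the span of the affine functions $s_i$ on $X$. It exceeds the rank of the constraints by at most one.

We use the following form of the Vapnik–Chervonenkis sampling theorem (see the appendix of [14]). Take a probability measure on a finite set, a family of subsets of VC dimension at most $d$, and $\alpha\in(0,1)$. Draw $m'=\lceil C'(d/\alpha)\ln(2/\alpha)\rceil$ independent samples, where $C'$ is a suitable absolute constant. Then, with probability at least $0.99$, every set of the family with measure greater than $\alpha$ contains more than $\alpha m'/2$ of the samples.

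**Corollary 3.1** *Under the assumptions of Theorem 3.3, let $q$ be a probability measure on $\{1,\dots,m\}$ and let $\alpha\in(0,1)$. A randomized algorithm finds $x\in X$ with $f(x)\le f^*+\varepsilon$ in*
$$
O\big(d^{1/3}\alpha^{-1}(L+\ln m)\ln^4(2d/\alpha)\big)
$$
*Newton steps for a sampled problem. With probability at least $0.99$, the constraints violated by $x$ have $q$-measure at most $\alpha$.*

*Proof:* The sets $\{i:s_i(x)\le0\}$ are traces of homogeneous half-spaces of $\mathbb R^d$, so their VC dimension is at most $d$. Draw $i_1,\dots,i_{m'}$ from $q$, and take $\lambda^0$ from Lemma 2.1.

Keep the constraints $s_{i_j}\ge0$, with multipliers $\lambda^0_{i_j}/(2m')$. Add, with multiplier one, the constraint
$$
\sum_i\lambda_i^0s_i(x)-\frac1{2m'}\sum_j\lambda^0_{i_j}s_{i_j}(x)\ge0.
$$
It is a combination of the original constraints with coefficients at least $\lambda_i^0/2$. So the new problem has optimal value at most $f^*$.

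The initial Lagrangian is unchanged, and (3) holds for the new problem with $\nu=8m$. Apply Theorem 3.1 to its $m'+1$ constraints, with $k=\lfloor\alpha m'/2\rfloor$. The sampling theorem gives the claim. $\blacksquare$

## 4 Example

In this section the letters have their customary meaning in control theory. Consider the problem
$$
\frac12\int_0^T\big(y^TQ(t)y+u^TR(t)u\big)\,dt\to\min,\qquad\dot y=A(t)y+B(t)u,\quad y(0)=y_0, \tag{21}
$$
$$
h_i^Ty(t_i)\le b_i,\qquad 0<t_1<\dots<t_m<T. \tag{22}
$$
The matrices are continuous in $t$, and $Q(t),R(t)$ are symmetric positive definite.

After the uncontrolled trajectory is subtracted, the pairs $(y,u)$ form a closed subspace $X$ of $L_2\times L_2$. The evaluations $y(t_i)$ are bounded on $X$. Thus (21), (22) is a problem of the form (1).

The Newton step (2) is an unconstrained linear-quadratic problem with additional costs at the times $t_i$. Its solution is $u=-R^{-1}B^T(Ky+\rho)$. Between the times $t_i$,
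$$
-\dot K=A^TK+KA-KBR^{-1}B^TK+Q,\qquad-\dot\rho=(A-BR^{-1}B^TK)^T\rho,
$$
with $K(T)=0$ and $\rho(T)=0$. At the times $t_i$,
$$
K(t_i-)=K(t_i+)+D_ih_ih_i^T,\qquad\rho(t_i-)=\rho(t_i+)-(D_ib_i+c_i)h_i .
$$
So a Newton step consists of one backward and one forward integration.

Given a centered starting point, Theorem 3.3 produces a control whose cost is at most the constrained optimum plus $\varepsilon$, and which satisfies (22) at 99 percent of the times $t_i$. It needs $O(m^{1/3}L\ln^3m)$ such integrations, with no stability or nondegeneracy assumption. The same count of Newton steps holds for the integral constraints treated in [1].

## 5 Concluding Remarks

If a fixed fraction of the constraints may be violated, the factor $\sqrt m$ in the estimate of [1] can be replaced by $m^{1/3}\ln^3m$. The starting point, the type of linear system and the logarithmic dependence on the accuracy stay the same.

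Our bounds give no gain when fewer than about $\sqrt m$ violations are allowed, and in particular none for exact feasibility. They count the violated constraints but do not limit the size of the violations. We have not proved that the exponent $1/3$ is optimal, and we have not treated quadratic constraints.
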